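# Tight Sample Complexity for Recursive Entropic Risk Reinforcement Learning with Few Rounds of Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a generative model is needed to learn in finite discounted Markov decision processes (MDPs) under recursive entropic risk with parameter $\beta\neq0$. Our learner runs trajectories in $k$ rounds and may restart only from the initial state or from states seen in earlier rounds. For fixed $\beta$, discount factor $\gamma$ and $k$, we show that the minimax sample complexity of learning an $\varepsilon$-optimal policy is $\widetilde\Theta\big(SA\,\varepsilon^{-\max\{2,\alpha/k\}}\big)$. The exponent $\alpha=\alpha(\beta,\gamma)$ is an explicit one-dimensional supremum and grows like $|\beta|/\log(1/\gamma)$. Hence exactly $\lceil\alpha/2\rceil$ rounds are needed to reach the generative-model rate $SA/\varepsilon^2$. In particular, the $\varepsilon^{-2}$ rate known for forward interaction in finite-horizon problems fails under discounting once $\alpha>2$.

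## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected return by a criterion that also responds to its variability. A standard choice applies the entropic risk measure (ERM) recursively at every step, which preserves the Bellman equations. For discounted MDPs with $S$ states and $A$ actions, Mortensen and Talebi (2025) and Bahrami et al. (2026a) show that $\widetilde O(SA/\varepsilon^2)$ samples suffice for fixed $\beta$ and $\gamma$. Both assume a generative model, which can be queried at any state.

Many simulators cannot be placed in an arbitrary state. They can run forward from an initial state, save the states they pass through, and later restart from these checkpoints. For risk-neutral tabular problems the distinction does not affect the dependence on $\varepsilon$. The same is true for finite-horizon ERM (Essakine and Vernade, 2026). Bahrami et al. (2026a, Section 5.1) point out that the finite-horizon analysis does not carry over to discounting, which inserts the map $x\mapsto x^\gamma$ into the exponentiated Bellman equation.

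We show that this map changes the rate itself, and we determine how many rounds of checkpointing undo the change. Put $m=e^{-|\beta|/(1-\gamma)}$ and define

$$
p(u)=\frac{u-m}{u^\gamma-m},\qquad q(u)=u^{\gamma-1}p(u),\qquad
\alpha=\sup_{u\in(m,1)}\frac{\log(1/p(u))}{\log(1/(\gamma q(u)))}. \tag{1}
$$

Our main result (Theorems 1 and 2) is that policy learning with $k$ rounds has sample complexity

$$
\widetilde\Theta\Big(SA\,\varepsilon^{-\max\{2,\ \alpha/k\}}\Big)
$$

for both risk-averse and risk-seeking agents. Throughout, $\widetilde O$ and $\widetilde\Theta$ hide constants and powers of logarithms that may depend on $(\beta,\gamma,k)$. For example, $\gamma=0.9$ and $|\beta|=1$ give $\alpha\approx5.56$. One, two and three rounds then have exponents of about $5.56$, $2.78$ and $2$.

The intuition for (1) comes from a long chain that continues with probability $p(u)$ at each step. Depth $t$ is reached with probability $p(u)^t$, while its influence on the value is of order $(\gamma q(u))^t$. A state of influence $\varepsilon$ can therefore have probability $\varepsilon^\alpha$, and $k$ rounds divide the journey to it into $k$ parts. Most of our work is to show that no MDP is harder than this.

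| Objective | Access | Sample complexity | Reference |
|---|---|---|---|
| Discounted | Generative model | $\widetilde\Theta(SA\,\varepsilon^{-2})$ | Mortensen and Talebi (2025); Bahrami et al. (2026a) |
| Fixed finite horizon | Forward | $\widetilde\Theta(SA\,\varepsilon^{-2})$ | Essakine and Vernade (2026) |
| Discounted | Forward ($k=1$) | $\widetilde\Theta(SA\,\varepsilon^{-\max\{2,\alpha\}})$ | Theorems 1 and 2 |
| Discounted | $k$ rounds | $\widetilde\Theta(SA\,\varepsilon^{-\max\{2,\alpha/k\}})$ | Theorems 1 and 2 |

*Table 1: Policy learning under recursive ERM for small $\varepsilon$. The first row measures error in max-norm, and the others at the initial state.*

## 2 Related Work

**Risk-sensitive RL.** The exponentiated Bellman equation is central to episodic analyses of ERM (Fei et al., 2021; Essakine and Vernade, 2026). For discounted recursive ERM, the guarantees we know of use either a generative model or an offline dataset with a coverage assumption (Zhang et al., 2024; Bahrami et al., 2026b).

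It is known that risk criteria can give large weight to states that are hard to reach. Du et al. (2023) use this to prove lower bounds exponential in the horizon for iterated CVaR, and our hard instance builds on that idea. He et al. (2025) analyze online robust RL, including the KL-regularized case, through a bounded ratio of worst-case to nominal visitation probabilities. Both papers treat finite horizons without checkpoints.

**Resets.** Restarting from visited states is used in practice (Ecoffet et al., 2021) and has been studied with function approximation (Yin et al., 2022; Mhammedi et al., 2024; Krishnamurthy et al., 2025). These works do not limit the number of rounds. Reaching a rare event through intermediate restarts is the classical splitting method (Kahn and Harris, 1951; Glasserman et al., 1999). Here the intermediate levels are unknown and depend on the policy.

**Risk-neutral techniques.** Our exploration routine combines the stage-based Q-learning of Zhang et al. (2020) with the $1/n$ bonuses of Ménard et al. (2021). Using fresh samples for each backup goes back to Kearns and Singh (1998).

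## 3 Background

**Notations.** Let $[n]=\{1,\dots,n\}$, $H=1/(1-\gamma)$ and $b=|\beta|$, so that $m=e^{-bH}$. For a random variable $X$, let $\|X\|_\nu=(\mathbb E|X|^\nu)^{1/\nu}$. For a distribution $P$, we write $Pf$ for the mean of $f$ under $P$.

### 3.1 Entropic Risk Preferences

The ERM is $\rho(X)=-\beta^{-1}\log\mathbb E e^{-\beta X}$. To treat both signs together, define, for $v\in[0,H]$ and $r\in[0,1]$,

$$
\big(U(v),\,c_r\big)=\begin{cases}\big(e^{-bv},\ e^{-br}\big),&\beta>0,\\ \big(e^{-b(H-v)},\ e^{-b(1-r)}\big),&\beta<0.\end{cases}
$$

Then $U$ is a monotone bijection onto $[m,1]$, $c_r\in[e^{-b},1]$, and

$$
U(\rho(X))=\mathbb E\,U(X),\qquad U(r+\gamma v)=c_rU(v)^\gamma,\qquad bm\le|U'|\le b. \tag{2}
$$

In particular, for $X,Y$ with values in $[0,H]$,

$$
|\rho(X)-\rho(Y)|\le m^{-1}\,\mathbb E|X-Y|. \tag{3}
$$

### 3.2 Discounted Markov Decision Processes with Rounds of Resets

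An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a known reward $R:\mathcal S\times\mathcal A\to[0,1]$, an initial state $s_0$, and unknown transitions $P_{s,a}$. Write $\rho_{s,a}$ for the ERM under $P_{s,a}$. The optimal value is the unique solution of

$$
V^*(s)=\max_a\big(R(s,a)+\gamma\rho_{s,a}(V^*)\big).
$$

The Bellman operators are monotone $\gamma$-contractions in max-norm (Mortensen and Talebi, 2025). A *policy* here is deterministic and Markov, and may depend on time. Its value $V^\pi$ is the increasing limit of its finite-step values with terminal value $0$.

**Definition 1 ($k$-round learner).** Let $K_0=\{s_0\}$. In round $j\in[k]$, the learner may at any time play an action at the current state and observe the next state, or reset to any state of $K_{j-1}$. The set $K_j$ consists of all states seen by the end of round $j$. The learner may randomize and adapt freely, including in deciding when a round ends. It uses $T$ samples if it always plays at most $T$ actions in total.

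The case $k=1$ is forward interaction.

**Learning Performance.** A learner is *$(\varepsilon,\delta)$-policy-correct* if, on every MDP with $S$ states and $A$ actions, it outputs $\widehat\pi$ such that $V^{\widehat\pi}(s_0)\ge V^*(s_0)-\varepsilon$ with probability at least $1-\delta$. It is *$(\varepsilon,\delta)$-value-correct* if it likewise outputs a number within $\varepsilon$ of $V^*(s_0)$. We measure error at $s_0$ because other states may be unreachable.

## 4 Checkpointed ERM Q-Value Iteration

The algorithm runs $N$ exploration episodes per round. Set

$$
D=\lceil H\log(3H/\varepsilon)\rceil,\qquad \ell=\log(5kSADN/\delta).
$$

We call $t\in[D]$ a *layer*. Within a round, the visits to each triple $(t,s,a)$ are divided into consecutive *stages* of lengths $\lambda_1=D$ and $\lambda_{i+1}=\lfloor(1+1/D)\lambda_i\rfloor$. Write $W_t(s)=\max_aW_t(s,a)$. Ties are broken by a fixed rule.

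**Algorithm 1: Explore($K$).** Initialize $W_t\equiv1$ for $t\in[D]$ and $W_{D+1}\equiv0$. Repeat the following $N$ times.

1. Choose $(h,s)\in[D]\times K$ maximizing $W_h(s)$, and reset to $s_h=s$.
2. For $t=h,\dots,D$, play $a_t\in\arg\max_aW_t(s_t,a)$, observe $s_{t+1}$, and record $W_{t+1}(s_{t+1})$ for the triple $(t,s_t,a_t)$. If this completes a stage with records $w_1,\dots,w_\lambda$, set
$$
W_t(s_t,a_t)\leftarrow\min\Big\{W_t(s_t,a_t),\ \frac{(1+1/D)\sum_iw_i+3D\ell}{\lambda}\Big\}.
$$

An update at layer $t$ does not affect later layers. Each episode therefore follows a policy that is determined when the episode starts.

**Algorithm 2: Checkpointed ERM Q-Value Iteration.**

1. In each round $j\in[k]$, run Explore($K_{j-1}$).
2. Still in round $k$, take each exploration episode of that round, with start $(h,s)$ and policy $\sigma$. For each $t=h,\dots,D$, run $\sigma$ afresh from $(h,s)$ through layer $t$. Store only the last transition of this run, in a dataset $\mathcal D_t$.
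3. Let $\widehat\rho_{t,s,a}$ be the ERM under the empirical next-state distribution of $(s,a)$ in $\mathcal D_t$. Use a fixed distribution if there are no such samples. Starting from $\widehat V_{D+1}=0$, compute
$$
\widehat Q_t(s,a)=R(s,a)+\gamma\widehat\rho_{t,s,a}(\widehat V_{t+1}),\qquad \widehat V_t(s)=\max_a\widehat Q_t(s,a).
$$
4. Return $\widehat V_1(s_0)$ and the policy $\widehat\pi$ that is greedy for $\widehat Q_t$ at step $t\le D$ and arbitrary afterwards.

The algorithm uses at most $kND+ND^2$ samples.

## 5 Sample Complexity Analysis

Fix $\beta\ne0$, $\gamma\in(0,1)$ and an integer $k\ge1$. The constants $C,c,\varepsilon_0>0$ below depend only on these three parameters.

**Theorem 1 (Upper bound).** *For $\varepsilon,\delta\in(0,1/2]$ and a suitable $N$, Algorithm 2 is $(\varepsilon,\delta)$-policy-correct and $(\varepsilon,\delta)$-value-correct, and its number of samples satisfies*

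$$
T\le C\,SA\,\varepsilon^{-\max\{2,\alpha/k\}}\log^C\!\Big(\frac{SA}{\varepsilon\delta}\Big).
$$

**Theorem 2 (Lower bound).** *Let $\varepsilon\le\varepsilon_0$, $A\ge2$ and $S\ge C\log(1/\varepsilon)$. Every $(\varepsilon,1/10)$-policy-correct $k$-round learner has*

$$
T\ge c\,SA\max\Big\{\varepsilon^{-2},\ \frac{\varepsilon^{-\alpha/k}}{\log(1/\varepsilon)}\Big\}.
$$

*Every $(\varepsilon,1/10)$-value-correct $k$-round learner has $T\ge c\,\varepsilon^{-\max\{2,\alpha/k\}}$.*

Thus the rate $\widetilde O(SA/\varepsilon^2)$ is attainable if and only if $k\ge\lceil\alpha/2\rceil$. The next result, proved in Section 9, locates this threshold.

**Proposition 1 (Size of the exponent).** *Let $\kappa=|\beta|/\log(1/\gamma)$. Then $1\le\alpha\le\max\{1,\kappa\}$. If $\kappa>1$, then $\alpha\ge\kappa-2\log\kappa-1$. If $\alpha>1$, the supremum in (1) is attained.*

### 5.1 Comparison with Existing Bounds

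**Generative model.** Theorem 1 recovers the dependence on $S$, $A$ and $\varepsilon$ of Bahrami et al. (2026a), at the initial state, without arbitrary queries. The number of rounds needed does not depend on $S$, $A$ or $\varepsilon$, although trajectories have length of order $H\log(H/\varepsilon)$.

**Forward interaction.** For horizon $H$ and small $\varepsilon$, Essakine and Vernade (2026) need a number of episodes of order $SAH(e^{|\beta|H}-1)/(\beta\varepsilon)^2$, up to logarithms. When $\alpha>2$, Theorem 2 excludes every discounted analogue of the form $f(\beta,\gamma)\,\mathrm{poly}(S,A)\,\varepsilon^{-2}$, since it applies with $A=2$ and $S=O(\log(1/\varepsilon))$.

**Remaining gaps.** We do not optimize the constants or the power of the logarithm. In particular, we do not recover the sharp factor $e^{|\beta|H}$ of Bahrami et al. (2026a). For value learning, our bounds match only in $\varepsilon$.

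**Remark 1 (Risk-neutral consistency).** If $|\beta|\le2\log(1/\gamma)$, then $\alpha\le2$. Forward interaction then attains $\widetilde O(SA/\varepsilon^2)$, as in the risk-neutral case.

## 6 Proofs: Sample Complexity Upper Bound

Let $\nu=\max\{2,\alpha\}$. We write $x\lesssim y$ if $x\le C(D\ell)^Cy$ for some $C=C(\beta,\gamma,k)$.

### 6.1 A Coordinate in Which Errors Propagate in $L^\nu$

Set $\tau=m^2/(2D)$. For $v,v'\in[0,H]$, define

$$
z(v)=\big(U(v)-m+\tau\big)^{1/\nu},\qquad d(v,v')=|z(v)-z(v')|.
$$

Since $\tau\le U-m+\tau\le1$, we have $d\le1$. By (2),

$$
\frac{bm}{\nu}|v-v'|\le d(v,v')\le\frac b\tau|v-v'|. \tag{4}
$$

**Lemma 1.** *Let $X,Y$ take values in $[0,H]$, let $r\in[0,1]$, and let $E$ be an event. With $L=\nu/(\tau m^2)$,*

$$
d\big(r+\gamma\rho(X),\,r+\gamma\rho(Y)\big)\le(1+1/D)\,\|d(X,Y)\mathbf 1_E\|_\nu+L\,\mathbb E\big[d(X,Y)\mathbf 1_{E^c}\big].
$$

*Proof.* First suppose that $E$ is the whole space. By (2), $z(\rho(X))=\|z(X)\|_\nu$. Minkowski's inequality then gives $d(\rho(X),\rho(Y))\le\|d(X,Y)\|_\nu$. It remains to show that $v\mapsto r+\gamma v$ is $(1+1/D)$-Lipschitz for $d$.

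Put $u=U(v)$, $y=c_ru^\gamma$, $g=\gamma y/u$ and $\theta=\nu/(\nu-1)\in(1,2]$. The derivative of $z(r+\gamma v)$ with respect to $z(v)$ is

$$
g\Big(\frac{u-m+\tau}{y-m+\tau}\Big)^{1/\theta}. \tag{5}
$$

We claim that, for $u\in(m,1)$,

$$
g^\theta(u-m)\le y-m. \tag{6}
$$

For fixed $u$, the left side is convex in $y$ and the right side is affine. So it suffices to check the two extreme values of $c_r$.

- If $c_r=1$, then $g=\gamma q(u)/p(u)$, and (6) is equivalent to $\gamma q(u)\le p(u)^{1/\nu}$. This holds because $\nu\ge\alpha$.
- If $c_r=e^{-b}$, then $y=m^{1-\gamma}u^\gamma$. This is a concave function of $u$ that equals $m$ at $u=m$ and has derivative $g\le1$. Hence $g^\theta(u-m)\le g(u-m)\le y-m$.

This proves (6). Since $g\le y/m$ and $m\le y\le1$, we also have

$$
(g^\theta-1)\tau\le(y^2/m^2-1)\tau\le(y-m)/D.
$$

Together with (6), this gives $g^\theta(u-m+\tau)\le(1+1/D)(y-m+\tau)$. Thus (5) is at most $1+1/D$.

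For general $E$, let $Z$ equal $Y$ on $E$ and $X$ on $E^c$. Apply the bound just proved to $(X,Z)$, apply (3) and (4) to $(Z,Y)$, and add. ∎

### 6.2 Coverage

Let $\mathbb E^\sigma_{h,s,a}$ and $\mathbb P^\sigma_{h,s,a}$ refer to a trajectory of the true MDP that starts with $(s_h,a_h)=(s,a)$ and then follows $\sigma$. The learner's data are held fixed in these expectations.

**Lemma 2.** *Let $n_t(s,a)$ be the final visit counts of Explore($K$). With probability at least $1-SADNe^{-\ell}$, for all policies $\sigma$, all $s\in K$, all $a$ and all $h\le t\le D$,*

$$
\mathbb E^\sigma_{h,s,a}\Big[\frac1{1+n_t(s_t,a_t)}\Big]\le\frac{200\,SAD^3\ell^2}{N}.
$$

*Proof.* Let $\overline W$ be the final table. We show that it dominates the left side, and then that it is small.

*Step 1.* Fix a triple $(t,s,a)$ and one of its stages. Whether a step belongs to this stage is known before its next state is drawn. Let $\mu_i$ be the conditional mean of the record $w_i$. Apply Lemma 3 (Section 9) with $x=-1/D$, counting steps outside the stage as zero. Since $1-e^{-1/D}\ge1/(D+1)$, it gives

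$$
\sum_i\mu_i\le(1+1/D)\sum_iw_i+(D+1)\ell .
$$

By a union bound, this holds for all triples and stages with the stated probability.

The tables only decrease, so $\mu_i\ge P_{s,a}\overline W_{t+1}$. Also $3D\ell\ge(D+1)\ell+1$, and a completed stage has length at most $n_t(s,a)$. Every value proposed in an update is therefore at least $P_{s,a}\overline W_{t+1}+1/(1+n_t(s,a))$. Since the initial value is $1$,

$$
\overline W_t(s,a)\ge\max\Big\{P_{s,a}\overline W_{t+1},\ \frac1{1+n_t(s,a)}\Big\}.
$$

By backward induction from layer $t$, the expectation in the lemma is at most $\overline W_h(s,a)$.

*Step 2.* Define the *score* of a visit to be $W_t(s_t,a_t)$ at the moment the action is played. For each triple, the first stage has total score at most $D$. Since $\lambda_{i+1}\le(1+1/D)\lambda_i$, stage $i+1$ has total score at most

$$
(1+1/D)^2\,(\text{sum of the records of stage }i)+6D\ell.
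$$

Since $\lambda_{i+1}\ge(1+\frac1{2D})\lambda_i$, at most $1+3D\log N\le4D\ell$ stages are completed.

Let $F_t$ be the total score of the layer-$t$ visits that begin an episode, and let $F'_t$ be that of the other layer-$t$ visits. The records made at layer $t$ sum to $F'_{t+1}$. Hence

$$
F_t+F'_t\le25\,SAD^2\ell^2+(1+1/D)^2F'_{t+1},\qquad F'_1=F'_{D+1}=0.
$$

Multiplying by $(1+1/D)^{2(t-1)}$ and summing over $t$ gives $\sum_tF_t\le25e^2SAD^3\ell^2$. Each of the $N$ episodes begins with a score of at least $\max_{h,\,s\in K,\,a}\overline W_h(s,a)$, and the lemma follows. ∎

### 6.3 Proof of Theorem 1

Set $\eta=1000\,SAD^3\ell^3/N$. Our choice of $N$ will ensure $\eta\le1$.

**The good event.** Apply Lemma 2 in each round, conditionally on the earlier rounds. States outside $K_j$ have zero counts in round $j$. Therefore, for every policy $\sigma$,

$$
\mathbb P^\sigma_{h,s,a}(s_t\notin K_j)\le\eta\qquad(s\in K_{j-1},\ h\le t\le D). \tag{7}
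$$

Let $n_t$ be the exploration counts of round $k$, and let $n'_t$ be the counts in $\mathcal D_t$. For a fixed triple, let $\mu$ be the sum, over the episodes of round $k$, of the conditional probability that the episode visits it. The reruns have the same visit probabilities. Lemma 3 with $x=1$ and $x=-1$ gives

$$
n_t\le(e-1)\mu+\ell,\qquad(1-1/e)\mu\le n'_t+\ell,
$$

each with failure probability at most $e^{-\ell}$. These imply $1+n_t\le5\ell(1+n'_t)$, so

$$
\mathbb E^\sigma_{h,s,a}\Big[\frac1{1+n'_t(s_t,a_t)}\Big]\le\eta\qquad(s\in K_{k-1},\ h\le t\le D). \tag{8}
$$

Now condition on the exploration, on $\mathcal D_{t+1},\dots,\mathcal D_D$, and on the state-action pairs stored in $\mathcal D_t$. This fixes $\widehat V_{t+1}$. The next states in $\mathcal D_t$ remain independent with their true laws, since each is the last observation of a separate run. Hoeffding's inequality for $U(\widehat V_{t+1})$, together with (2) and (4), gives

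$$
\xi_t(s,a):=d\big(\widehat Q_t(s,a),\,R(s,a)+\gamma\rho_{s,a}(\widehat V_{t+1})\big)\le\frac1{\tau m}\sqrt{\frac{2\ell}{1+n'_t(s,a)}}, \tag{9}
$$

with failure probability at most $2e^{-2\ell}$ per triple. The bound is trivial when $n'_t(s,a)=0$.

The total failure probability is at most $5kSADNe^{-\ell}=\delta$. From now on we assume (7)–(9), and the rest of the argument is deterministic. Taking $t=h$ in (8) shows that

$$
\xi_t(s,a)\lesssim\sqrt\eta\qquad(s\in K_{k-1}). \tag{10}
$$

**Error propagation.** Let $(V_t,Q_t)$ be either the optimal values of the true $D$-layer problem or the values of $\widehat\pi$ in that problem, with $V_{D+1}=0$. Put $\Delta_t(s)=d(\widehat V_t(s),V_t(s))$, so that $\Delta_{D+1}=0$.

In both cases there is a policy $\sigma$ such that $\Delta_t(s)\le d(\widehat Q_t(s,a),Q_t(s,a))$ for $a=\sigma_t(s)$. In the first case, choose the action maximizing the right side, which works because $z$ is monotone. In the second case, take $\sigma=\widehat\pi$.

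For any $K\subseteq\mathcal S$ and $a=\sigma_t(s)$, Lemma 1 gives

$$
\Delta_t(s)\le f^K_t(s,a)+(1+1/D)\|\Delta_{t+1}\mathbf 1_K\|_{L^\nu(P_{s,a})}, \tag{11}
$$

where $f^K_t(s,a)=\xi_t(s,a)+L\,P_{s,a}(\Delta_{t+1}\mathbf 1_{K^c})$.

Fix a start $(h,s,a)$ and let $I_t=\mathbf 1\{s_{h+1},\dots,s_t\in K\}$. Evaluate (11) at $s_t$, multiply by $I_t$, and take norms under $\mathbb P^\sigma_{h,s,a}$. For $h<t\le D$ this yields

$$
\|I_t\Delta_t(s_t)\|_\nu\le\|I_tf^K_t(s_t,a_t)\|_\nu+(1+1/D)\|I_{t+1}\Delta_{t+1}(s_{t+1})\|_\nu.
$$

Iterating,

$$
\|\Delta_{h+1}\mathbf 1_K\|_{L^\nu(P_{s,a})}\le e\sum_{t=h+1}^D\|I_tf^K_t(s_t,a_t)\|_\nu. \tag{12}
$$

**Each round gains a factor $\eta^{1/\nu}$.** For $0\le j\le k-1$, define

$$
G_j=\max\big\{\|\Delta_{h+1}\|_{L^2(P_{s,a})}:\ h\in[D],\ s\in K_j,\ a\in\mathcal A\big\}.
$$

First take $s\in K_{k-1}$ and $K=\mathcal S$ in (12), so that $f_t^K=\xi_t$. Since $\nu\ge2$, (9) gives $\xi_t^\nu\lesssim1/(1+n'_t)$. By (8),

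$$
G_{k-1}\lesssim\eta^{1/\nu}. \tag{13}
$$

Next let $1\le j\le k-1$, and take $s\in K_{j-1}$ and $K=K_j$. When $I_t=1$, the state $s_t$ lies in $K_j\subseteq K_{k-1}$. By (10) and the Cauchy–Schwarz inequality,

$$
I_tf^K_t(s_t,a_t)\lesssim\sqrt\eta+\mathbf 1\{t<D\}\,G_j\,P_{s_t,a_t}(K_j^c)^{1/2}.
$$

For $t<D$, using $\nu\ge2$ and (7),

$$
\mathbb E^\sigma_{h,s,a}\big[P_{s_t,a_t}(K_j^c)^{\nu/2}\big]\le\mathbb P^\sigma_{h,s,a}(s_{t+1}\notin K_j)\le\eta.
$$

So the right side of (12) is $\lesssim\sqrt\eta+\eta^{1/\nu}G_j$. Outside $K_j$, (7) and $\Delta\le1$ give $\|\Delta_{h+1}\mathbf 1_{K_j^c}\|_{L^2(P_{s,a})}\le\sqrt\eta$. Adding the two parts,

$$
G_{j-1}\lesssim\eta^{1/\nu}G_j+\sqrt\eta. \tag{14}
$$

**Final Bound.** By (13) and (14), $G_0\lesssim\eta^{k/\nu}+\sqrt\eta$. Apply (11) at $(1,s_0)$ with $K=\emptyset$, and then use (10) and (4). With $\omega=\max\{2,\nu/k\}=\max\{2,\alpha/k\}$, we obtain

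$$
|\widehat V_1(s_0)-V_1(s_0)|\lesssim(SA/N)^{1/\omega}.
$$

Choose $N=\big\lceil SA\,\varepsilon^{-\omega}\big(C'\log\frac{SA}{\varepsilon\delta}\big)^{C'}\big\rceil$ with $C'=C'(\beta,\gamma,k)$ large enough. Then $\eta\le1$, and the error above is at most $\varepsilon/3$ for both choices of $V$.

The optimal $D$-layer value is within $\gamma^DH\le\varepsilon/3$ of $V^*$. The value $V^{\widehat\pi}$ is at least the $D$-layer value of $\widehat\pi$. Both correctness claims follow. ∎

## 7 Proofs: Sample Complexity Lower Bounds

We prove the two terms of Theorem 2 separately. All instances have an absorbing state $\oplus$ with reward $1$ and an absorbing state $\ominus$ with reward $0$. Every other state has the reward $r$ for which $c_r=1$, namely $r=0$ if $\beta>0$ and $r=1$ if $\beta<0$. States not used in a construction are unreachable.

Let $s_\dagger$ be the absorbing state whose value $v$ has $U(v)=m$. Thus $s_\dagger=\oplus$ if $\beta>0$, and $s_\dagger=\ominus$ if $\beta<0$.

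### 7.1 The Term $\varepsilon^{-\alpha/k}$

We may assume $\alpha>2k$, since otherwise the term $\varepsilon^{-2}$ dominates. Let $u_*$ attain the supremum in (1), and write $p=p(u_*)$ and $q=q(u_*)$. Then $p=(\gamma q)^\alpha$.

**Construction.** For an integer $n$ chosen below, take $J=\lfloor(S-3)/(kn)\rfloor$ chains $x_{i,1},\dots,x_{i,kn}$, indexed by $i\in[J]$. From $s_0$, every action leads to a uniformly random $x_{i,1}$. Each chain state has a *secret* action, chosen independently and uniformly. The transitions are as follows.

- A non-secret action leads to $\ominus$.
- For $t<kn$, the secret action at $x_{i,t}$ leads to $x_{i,t+1}$ with probability $p$, and to $s_\dagger$ otherwise.
- The secret action at $x_{i,kn}$ leads to $\oplus$.

Playing all secret actions is optimal, because $\ominus$ has the smallest possible value. Each chain state can be reached from $s_0$ at only one time, so a policy effectively prescribes a single action there.

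**The cost of missing the last secret.** Let $\Phi(u)=pu^\gamma+(1-p)m$. This map is increasing and concave, sends $[m,1]$ into itself, and fixes $u_*$. Moreover, $\Phi'\ge\Phi'(u_*)=\gamma q$ on $[m,u_*]$.

Suppose a policy plays the first $kn-1$ secrets of chain $i$. By (2),

$$
U\big(V(x_{i,1})\big)=\big(\Phi^{kn-1}(u)\big)^\gamma,
$$

where $\Phi^{kn-1}$ is the iterate. Here $u$ is one element of $\{m,1\}$ if the last secret is played, and the other if it is not. The two results differ by

$$
\big(\Phi^{kn-1}(1)\big)^\gamma-\big(\Phi^{kn-1}(m)\big)^\gamma\ge\gamma\big(u_*-\Phi^{kn-1}(m)\big)\ge\gamma(u_*-m)(\gamma q)^{kn}.
$$

Missing an earlier secret can only lower the value further. By (2) at $s_0$, a policy that misses the last secret in at least a quarter of the chains therefore satisfies

$$
V^*(s_0)-V^\pi(s_0)\ge c_0(\gamma q)^{kn},\qquad c_0=\frac{\gamma^2(u_*-m)}{4b}. \tag{15}
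$$

Let $n$ be the largest integer with $c_0(\gamma q)^{kn}>2\varepsilon$. For small $\varepsilon$ we have $1\le n=O(\log(1/\varepsilon))$ and

$$
p^{\,n+1}\le(2\varepsilon/c_0)^{\alpha/k}. \tag{16}
$$

The assumption on $S$ ensures $J\ge\max\{1,\,cS/\log(1/\varepsilon)\}$.

**Progress in one round.** Call $x_{i,jn}$ the *gate* $(i,j)$. Let $O_{i,j}$ be the event that its secret is played by the end of round $j$, and set $O_{i,0}=\emptyset$. Let $Y_{i,j}$ be the number of plays at this gate in round $j$, multiplied by the indicator of $O_{i,j-1}^c$.

On $O_{i,j-1}^c$, no state $x_{i,t}$ with $t>(j-1)n$ belongs to $K_{j-1}$. Each play counted by $Y_{i,j}$ therefore needs its own transition into $x_{i,(j-1)n+1}$, followed by $n-1$ consecutive advances. There are at most $T$ such transitions in total, and each advance has conditional probability at most $p$. Hence

$$
\sum_i\mathbb E\,Y_{i,j}\le Tp^{\,n-1}. \tag{17}
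$$

List the actions played at a gate in order, and append the action that the output policy prescribes there. For an integer $y\ge0$, the secret is among the first $y$ entries with probability at most $y/A$. To see this, couple the run with the run on the MDP in which this gate has no secret. The two runs agree until the secret is first played, and the list of the second run is independent of the secret.

Let $\zeta=1/(20k)$. Taking $y=\lfloor\zeta A\rfloor$ gives

$$
\mathbb P(O_{i,j})\le\mathbb P(O_{i,j-1})+\mathbb P(Y_{i,j}>\zeta A)+\zeta.
$$

Taking $y=\lfloor\zeta A\rfloor+1$ and using $A\ge2$ gives

$$
\mathbb P\big(\widehat\pi\text{ plays the secret of gate }(i,k)\big)\le\mathbb P(O_{i,k-1})+\mathbb P(Y_{i,k}>\zeta A)+\zeta+\tfrac12.
$$

Combine these inequalities, average over $i$, and apply Markov's inequality with (17). The expected fraction of chains whose last secret is played by $\widehat\pi$ is at most

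$$
\frac12+k\zeta+\frac{kTp^{\,n-1}}{\zeta AJ}.
$$

If $T\le AJp^{1-n}/(400k^2)$, this is at most $3/5$. The fraction is then at most $3/4$ with probability at least $1/5$. By (15), the learner fails with probability at least $1/5$ on some instance. Together with (16), this proves

$$
T\ge c\,SA\,\varepsilon^{-\alpha/k}/\log(1/\varepsilon).
$$

**Value learning.** Take a single chain in which every action before the last state behaves like the secret one. At the last state, let all actions lead to $\oplus$ in one MDP and to $\ominus$ in another. By the calculation leading to (15), the optimal values differ by more than $2\varepsilon$.

As in (17), with probability at least $1-Tp^{n-1}$, round $j$ does not reach gate $j$ unless $j>1$ and gate $j-1$ was reached in an earlier round. So the last state is reached with probability at most $kTp^{n-1}$. The two MDPs give identical observations until then, so correctness forces $kTp^{n-1}\ge4/5$. By (16), $T\ge c\,\varepsilon^{-\alpha/k}$.

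### 7.2 The Term $\varepsilon^{-2}$

We use the standard bandit argument (Auer et al., 2002), which applies even with a generative model. From $s_0$, move uniformly to one of $J=S-3$ states $x_i$, each with an independent uniform secret action. The secret leads to $\oplus$ with probability $\frac12+\psi$, and the other actions do so with probability $\frac12$. The remaining probability goes to $\ominus$.

By (2), missing a quarter of the secrets costs at least $\gamma^2\psi(1-m)/(4b)$. Choose $\psi$ so that this equals $3\varepsilon$. For small $\varepsilon$ we have $\psi\le1/4$.

Let $y=20T/J$. At most $J/20$ of the states $x_i$ receive more than $y$ plays. Fix $i$ and all other secrets, and stop the run just before it would exceed $y$ plays at $x_i$. Let $\mathbb P_a$ be the law of the stopped run when the secret at $x_i$ is $a$, and let $\mathbb P_0$ be its law when $x_i$ has no secret. The divergence of $\mathrm{Bernoulli}(\frac12)$ from $\mathrm{Bernoulli}(\frac12+\psi)$ is at most $3\psi^2$, so the chain rule gives

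$$
\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le3\psi^2y.
$$

By Pinsker's and Jensen's inequalities, the probability that $x_i$ receives at most $y$ plays and $\widehat\pi$ plays its secret is at most $1/A+\sqrt{3\psi^2y/(2A)}$.

If $T\le JA/(12000\,\psi^2)$, the expected fraction of secrets played by $\widehat\pi$ is therefore at most $\frac12+\frac1{20}+\frac1{20}=\frac35$. As before, the learner fails with probability at least $1/5$. Hence $T\ge c\,SA\,\varepsilon^{-2}$.

For value learning, let all actions at all $x_i$ share the probability $\frac12$ in one MDP and $\frac12+\psi$ in another. The values differ by more than $2\varepsilon$, while the divergence between the runs is at most $3\psi^2T$. Pinsker's inequality gives $T\ge c\,\varepsilon^{-2}$. This completes the proof of Theorem 2. ∎

## 8 Conclusions

Under discounted recursive ERM, resets can change the polynomial rate of learning even in tabular MDPs. With $k$ rounds the exponent of $1/\varepsilon$ is $\max\{2,\alpha/k\}$, so $\lceil\alpha/2\rceil$ rounds match a generative model. The sharp dependence of the prefactor on $\beta$ and $\gamma$ remains open. The upper bound uses the specific form of the ERM only through Lemma 1 and one-step concentration, so it would be interesting to find the corresponding coordinate for other recursive risk measures.

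## 9 Supporting Lemmas

**Lemma 3 (Multiplicative concentration).** *Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration, with conditional means $\mu_1,\dots,\mu_n$. For each fixed $x\in\mathbb R$, with probability at least $1-e^{-\ell}$,*

$$
x\sum_iX_i\le(e^x-1)\sum_i\mu_i+\ell.
$$

*Proof.* By convexity, $e^{xX_i}\le1+(e^x-1)X_i$. The conditional mean of $e^{xX_i}$ is therefore at most $\exp((e^x-1)\mu_i)$. It follows that $\exp\big(x\sum_iX_i-(e^x-1)\sum_i\mu_i\big)$ has expectation at most one. Apply Markov's inequality. ∎

*Proof of Proposition 1.* Write $p=p(u)$ and $q=q(u)$. Since $m<u<u^\gamma$, we have $p\in(0,1)$. The identity $u=pu^\gamma+(1-p)m$ and the definition of $q$ give

$$
q=1-(1-p)\frac mu\in(0,1),\qquad\log\frac1p=\log\frac1q+(1-\gamma)\log\frac1u .
$$

The last term is at most $b$. Hence the ratio in (1) is at most

$$
\frac{\log(1/q)+b}{\log(1/q)+\log(1/\gamma)}\le\max\{1,\kappa\}.
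$$

The ratio is continuous in $u$. It tends to $1$ as $u\downarrow m$ and to $0$ as $u\uparrow1$. So $\alpha\ge1$, and the supremum is attained whenever $\alpha>1$.

Now let $\kappa>1$ and take $u=m\kappa^2$. This lies in $(m,1)$ because $0<2\log\kappa<\kappa\le bH$. Put $y=\kappa-2\log\kappa\in(0,\kappa)$. Since $1-\gamma\le\log(1/\gamma)$,

$$
\log(1/p)\ge b-2(1-\gamma)\log\kappa\ge y\log(1/\gamma).
$$

The weighted AM–GM inequality gives $q=(1-\kappa^{-2})+\kappa^{-2}p\ge p^{1/\kappa^2}$. Therefore $1/\alpha\le1/y+1/\kappa^2$, and

$$
\alpha\ge\frac{y}{1+y/\kappa^2}\ge y-\frac{y^2}{\kappa^2}\ge y-1 .\qquad∎
$$
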